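# One Exponential per Layer: What a Feedback Loop Is Worth in a Regularized Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward neural network (FNN) is a recurrent network (RNN) without loops, so both can be calibrated under the same Frobenius penalty. We ask how many layers are needed to replace the loops when the number of neurons is unlimited but the penalty must stay bounded.

For activations $\alpha u+\gamma\sin u$ we find a sharp answer. For almost every contractive RNN, the best FNN with $L\ge2$ layers and weights of norm $R$ has an error whose reciprocal is a tower of $L$ exponentials with $\Theta(R)$ on top. Hence one fixed penalty allows every precision $\varepsilon$, and exactly $\log^*(1/\varepsilon)+O(1)$ layers are needed.

For the softplus activation we prove a lower bound of the same order. A single neuron with a loop of weight $1/5$ solves a quintic equation, and a quantitative Abel–Ruffini theorem shows that no FNN of bounded depth and norm approximates it arbitrarily well.

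## 1. Introduction

Neural networks whose output is the equilibrium of a recurrent system are used in sequence modelling, robust prediction and signal representation (Bai et al., 2019; El Ghaoui et al., 2021; Huang et al., 2021). Valdes (2024) calibrates such networks under a penalty that confines the whole connection matrix to a Frobenius ball. He obtains FNNs by constraining that matrix to be triangular, and argues that loops ease training. Since his model charges both architectures the same price, it raises a further question: at a given price, how many layers is a loop worth?

Loops are usually removed by unrolling the iteration or by training a feedforward imitation (Muir, 2017; *Trading Loops for Layers*, 2026). Unrolling to precision $\varepsilon$ takes order $\ln(1/\varepsilon)$ layers and multiplies the squared norm by the same factor. Analytic functions can also be approximated at fixed depth (Mhaskar, 1996; De Ryck et al., 2021), and periodic activations give very fast rates in the number of weights (Yarotsky & Zhevnerchuk, 2020; Yarotsky, 2021).

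However, the norm is unbounded in all these constructions. Results that control a norm mostly concern piecewise linear activations. They include polynomial rates in the norm (Jiao et al., 2023), path norms growing as a power of $\ln(1/\varepsilon)$ for analytic targets (Beknazaryan, 2022), and a separation between one and two hidden layers at unlimited width (Parkinson et al., 2024). They do not say whether a loop can be removed at bounded cost.

This paper shows that it can for sinusoidal activations, and finds the trade-off between norm and precision at every depth from two on. We know of no earlier approximation rate of this tower form. Two ingredients are borrowed. The expansion of a sine neuron in Bessel functions is classical and was developed for networks by Novello (2022). The commutator argument used for softplus is Arnold's proof of the Abel–Ruffini theorem (Alekseev, 2004; see also Khovanskii, 2014). From Valdes (2024) we use the model, but none of the theorems.

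We proceed as follows. First, we write an RNN as a function of angles and prove matching upper and lower bounds. Next, we treat softplus. Then, we compute what the feedforward constraint costs in a regression problem, and conclude. The lemmas are in the appendix.

## 2. Recurrent networks as limits of feedforward networks

### 2.1 The model

A network maps $x\in\mathbb R^d$ to $g(x)=\beta'u$, where

$$u=V'x+b+W'f(u).\tag{1}$$

Primes denote transposes and dots denote derivatives. The activation $f$ acts on each coordinate and is 1-Lipschitz. By an RNN we mean a network with $\|W\|_F<1$, so that (1) has a unique solution. For $\theta_W>1$ and $\theta_V>0$, the penalty of Valdes (2024) is

$$\frac1{2\theta_W}\Big(1-\sqrt{1-\theta_W^2\|W\|_F^2}\Big)+\frac{\theta_V}2\|V\|_F^2,\qquad \|W\|_F\le1/\theta_W.\tag{2}$$

An FNN *of depth $L$* is a network in which the directed graph of $W$ has no cycle and no path with more than $L$ edges. It has at most $L$ hidden layers, and skip connections are allowed. Its solution is $u=u^L$, where

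$$u^0=V'x+b,\qquad u^{l+1}=V'x+b+W'f(u^l).\tag{3}$$

We say that it has *norm $R$* if $\|V\|_F,\|W\|_F,\|\beta\|\le R$. The number of neurons is unrestricted and, as in (2), the biases are free. Given an RNN with output $g$, define

$$E(L,R)=\inf_{\hat g}\ \sup_{\|x\|\le1}|\hat g(x)-g(x)|,$$

where $\hat g$ runs over the outputs of FNNs of depth $L$ and norm $R$ with the same activation.

Write $\exp_L$ for the $L$-fold exponential and $\ln_L$ for the $L$-fold iterate of $y\mapsto\ln\max(y,1)$. Let $\log^*y$ be the least $L$ with $\exp_L(1)\ge y$. The positive constants $c,C$ may change from line to line. They may depend on the RNN, $f$, $\theta_W$ and $\theta_V$, but never on $L$, $R$ or the FNN.

For $a,y\ge1$ we have $ae^y\le e^{ay}$ and $2ae^{ay}\le e^{2ay}$. By induction, for $L\ge1$ and $y_0\ge1$,

$$\exp_L(y)^a\le\exp_L(ay),\qquad\text{and}\qquad y_{l+1}=e^{ay_l}\ \text{ for all } l\ \Longrightarrow\ y_L\le\exp_L(2ay_0).\tag{4}$$

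### 2.2 A recurrent network as a function of angles

In the rest of this section,

$$f(u)=\alpha u+\gamma\sin u,\qquad \gamma\ne0,\quad|\alpha|+|\gamma|\le1.$$

This includes sine networks (Sitzmann et al., 2020). It also includes $(u+\sin u)/2$, a normalization of the Snake activation (Ziyin et al., 2020), whose slope lies in $[0,1]$ as Valdes requires.

For an RNN with $n$ neurons, (1) is equivalent to

$$u=\varphi+A\sin u,\qquad \varphi=(I-\alpha W')^{-1}(V'x+b),\qquad A=\gamma(I-\alpha W')^{-1}W'.\tag{5}$$

The difference $u-\varphi$ is the fixed point of the contraction $p\mapsto W'(\alpha p+\gamma\sin(\varphi+p))$. By uniqueness it is $2\pi$-periodic in each angle $\varphi_s$, and by the implicit function theorem it is real analytic. Therefore

$$g(x)=\beta'\varphi(x)+G(\varphi(x)),\tag{6}$$

with $\varphi(x)$ affine and $G$ real analytic on the $n$-dimensional torus.

For $K\in\mathbb Z^n$ write $z^K=e^{iK'\varphi}$ and $|K|=\sum_s|K_s|$. Define

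$$\Big\|\sum_K h_Kz^K\Big\|_\tau=\sum_K|h_K|e^{\tau|K|}.$$

This norm is submultiplicative, is invariant under conjugation, and dominates the supremum norm. The Fourier coefficients of $G$ decay exponentially, so we can fix $\tau\in(0,1]$ with $\|G\|_\tau<\infty$.

### 2.3 Removing the loops

We first build an FNN with activation $\sin$ and input $\varphi$. A complex function has *price $p$ in layer $l$* if it is a linear combination of the activations in layers $1,\dots,l$ whose coefficient vector has Euclidean norm at most $p$. Prices are subadditive.

If $h$ has price $p$, the neurons $\cos(\operatorname{Re}h)$ and $\sin(\operatorname{Re}h)$ add two columns of norm at most $p$ to $W$. They give $e^{i\operatorname{Re}h}$ price $\sqrt2$ in the next layer.

The idea is that a harmonic of frequency $m$ is only needed with amplitude about $e^{-\tau m}$. A layer with small weights $w$ raises it to the power $q$ while losing a factor of about $(q/w)^q$. This loss is minor next to $e^{\tau mq}$, even when $q$ and $1/w$ are exponential in a small multiple of $m$. So one cheap layer exponentiates the range of frequencies. Lemma 1 makes this precise.

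**Theorem 1:**
For every RNN and every $\theta_W>1$ there are $c,R_0>0$ such that

$$E(L,R)\le\frac1{\exp_L(cR)}\qquad\text{for all }L\ge2,\ R\ge R_0.$$

The bound is attained by an FNN with $\|W\|_F<1/\theta_W$ and $\|\beta\|=1$.

Demonstration:

1) *Harmonics.* Let $\kappa=7n+7$ and $\lambda_l=\tau/(2\kappa^l)$. Take a large integer $m_1$, and put

$$m_0=\lceil\lambda_1^{-1}\ln m_1\rceil,\qquad m_{l+1}=\lfloor e^{\lambda_lm_l}\rfloor\quad(l\ge1).$$

The first layer holds the sines and cosines of $K'\varphi$ for $|K|\le m_0^3$, and of $m_1\varphi_s$ for each $s$. Its input weights have norm at most $Cm_1$. For these $K$, set $Z_K=z^K$.

Apply Lemma 1 with $(m,\lambda,Y)=(m_0,\lambda_1,z^{m_0})$. This provides $Z_K$ in layer 2 for $m_0^3<|K|\le m_1^3$.

Next apply Lemma 1 with $(m_1,\lambda_1,z^{m_1})$, and repeat it with $(m_l,\lambda_l)$ for $l\ge2$, as its last assertion allows. This provides $Z_K$ in layer $l+1$ for $m_l^3<|K|\le m_{l+1}^3$.

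Every $K$ now has a function $Z_K$ of price $\sqrt2e^{\tau|K|}$ such that

$$\|z^{-K}Z_K-1\|_\tau\le\tfrac12.\tag{7}$$

For $L\ge2$, those with $|K|\le m_L^3$ use only the first $L$ layers.

2) *Growth.* Put $y_l=\lambda_lm_l/2$. Since $m_{l+1}\ge\lambda_{l+1}^{-3}$, for large $m_1$ we have

$$y_{l+1}\ge\tfrac12m_{l+1}^{2/3}\ge e^{y_l}.$$

The connections between all the layers together have Frobenius norm at most

$$\delta=e^{-\lambda_1m_0}+\sum_{l\ge1}e^{-2y_l},$$

which tends to zero as $m_1\to\infty$.

3) *Expansion of $G$.* By (7), the linear map $z^K\mapsto Z_K$ is within $1/2$ of the identity in the operator norm of $\|\cdot\|_\tau$. It is therefore invertible, and

$$G=\sum_Kc_KZ_K,\qquad\sum_K|c_K|e^{\tau|K|}\le2\|G\|_\tau.$$

The function $G_L=\operatorname{Re}\sum_{|K|\le m_L^3}c_KZ_K$ has price $3\|G\|_\tau$ in layer $L$. Also $|Z_K|\le3/2$ by (7). So for large $m_1$,

$$\sup|G-G_L|\le3\|G\|_\tau e^{-\tau m_L^3}\le e^{-y_L}\le1/\exp_L(y_1).$$

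4) *Return to the model.* Replace each sine neuron by two neurons with activation $f$, using

$$\sin u=\frac{f(u)-f(u+\pi)+\alpha\pi}{2\gamma},$$

and absorb the constants into the biases. Substitute $\varphi=\varphi(x)$ and take $P$ disjoint copies of the result.

Add one last neuron whose value of $u$ is $\beta'\varphi(x)$ plus the average of the $P$ copies of $G_L$. The readout of the FNN selects this neuron. The FNN has depth $L$, and its weights satisfy

$$\|W\|_F\le\frac{\sqrt P\,\delta+3\|G\|_\tau/\sqrt P}{|\gamma|},\qquad\|V\|_F\le C\sqrt P\,m_1.$$

Fix $P$ large. Then $\|W\|_F<1/\theta_W$ for all large $m_1$. Taking $m_1=\lfloor R/(C\sqrt P)\rfloor$ gives $y_1\ge cR$, and (6) completes the argument. QED.

### 2.4 No feedforward network does better

Call an RNN *nondegenerate* if $g$ is not constant and every principal minor of the matrix $A$ in (5) is nonzero. A single neuron with a nonzero loop and nonconstant output is nondegenerate.

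For fixed $b$ and $\beta\ne0$, almost every $(V,W)$ is nondegenerate. Indeed, the minors are rational functions of $W$ that are nonzero at small nonzero multiples of $I$. Moreover $\nabla g(0)=V(I-DW)^{-1}\beta$, where $D=\operatorname{diag}\dot f(u(0))$ does not depend on $V$.

**Theorem 2:**
For every nondegenerate RNN there is $C$ such that

$$E(L,R)\ge\frac1{\exp_L(CR)}\qquad\text{for all }L\ge1,\ R\ge1.$$

Demonstration:

1) Choose a unit vector $v$ such that $\zeta\mapsto g(\zeta v)$ is not constant, and regard all outputs as functions of $\zeta$. By Lemma 3, $g$ continues along two complex paths from $0$ to a common endpoint, where its two values differ by some $2c_1>0$.

By compactness, both continuations are bounded on discs of a fixed radius $r\le1$ centred on the paths. All these discs lie in $|\zeta|\le r_1$ for some $r_1\ge1$.

2) Let $\hat g$ have depth $L$, norm $R$ and error at most $\varepsilon\in(0,1]$. The iterates (3) are entire. Put

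$$M_l=\sup_{|\zeta|\le r_1}\|u^l(\zeta)-u^l(0)\|.$$

For real $a$ and complex $h$ we have $|f(a+h)-f(a)|\le|h|e^{|h|}$. Therefore

$$M_0\le r_1R,\qquad M_{l+1}\le r_1R+RM_le^{M_l}.$$

It follows that $M_l\le y_l$, where $y_0=r_1R$ and $y_{l+1}=e^{3y_l}$. By (4), along both paths $|\hat g-g|\le M:=\exp_L(CR)$.

3) Since $\hat g$ is single valued, $|\hat g-g|\ge c_1$ at the end of one of the paths. Lemma 4 gives $\ln(M/\varepsilon)\le C\ln(M/c_1)$. Hence $1/\varepsilon\le M^C$, and (4) gives the result. QED.

Together the two theorems answer our question.

**Corollary 1:**
Let the RNN be nondegenerate and let $\varepsilon\to0$.

a) At any fixed norm $R\ge R_0$, the least depth that achieves error $\varepsilon$ is $\log^*(1/\varepsilon)+O(1)$.

b) At any fixed depth $L\ge2$, the least norm that achieves error $\varepsilon$ is $\Theta(\ln_L(1/\varepsilon))$.

## 3. Softplus networks and the quintic

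The numerical example of Valdes (2024) uses softplus. We take $f(u)=\ln(1+e^u)$ and consider one neuron with a loop, $g=x+wf(g)$.

Softplus FNNs are themselves multivalued, so the argument of Theorem 2 does not apply. In fact some loops can be removed exactly. For $w=1/2$ the quantity $e^{g-x}$ solves a quadratic equation, which gives

$$g(x)=2x-\ln2+f\big(\tfrac12f(\ln4-2x)\big).$$

For $w=1/5$ the equation is a quintic.

**Theorem 3:**
For the softplus neuron with $w=1/5$ there is $C$ such that

$$E(L,R)\ge\frac1{\exp_{L+2}(C4^LR)}\qquad\text{for all }L\ge1,\ R\ge1.$$

In particular, at any fixed norm, error $\varepsilon$ requires depth at least $(1-o(1))\log^*(1/\varepsilon)$.

Demonstration:

1) *Paths that move the RNN.* With $s=e^x$, the function $y=e^{g-x}$ is a root of

$$y^5-sy-1=0.$$

Multiple roots occur when $y^5=-1/4$ and $s=-5/(4y)$. These are five distinct values of $s$, none equal to 0 or 1, each with exactly one double root. The curve $s=y^4-1/y$ is irreducible. So the monodromy group is transitive and generated by transpositions, and hence is $S_5$.

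Every 3-cycle of $S_5$ is a commutator of two 3-cycles. A commutator of loops in the $s$-plane has winding number zero around $s=0$, so it lifts to a closed loop in the $x$-plane.

For each 3-cycle we can therefore fix a closed polygon at $x=0$ that induces it. We choose its edges with slopes $\pm1$. Let $r_0\le1/3$ be such that these polygons stay at distance at least $3r_0$ from the branch points.

Call these polygons *words of order 0*. A *word of order $k$* is a path $\Gamma_1\Gamma_2\Gamma_1^{-1}\Gamma_2^{-1}$ with $\Gamma_1,\Gamma_2$ of order $k-1$. Every 3-cycle is induced by a word of each order. Choose a word $\Gamma$ of order $L$ that moves the root $e^{g(0)}$. Its length and number of edges are at most $\ell=C4^L$.

For real $|h|\le r_0$, the function $g$ continues along $\Gamma+h$ on discs of radius $r_0$. On them $|g|\le C\ell$, because $\dot g=1+\dot y/y$ is bounded for all five roots. The final value differs from $g(h)$ by at least a constant $2c_1>0$, because the exponential of the difference is a ratio of two distinct roots.

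2) *The FNN does not move.* Let $\hat g$ have depth $L$ and norm $R$. Lemma 5 gives a real shift $|h|\le r_0$ such that $u^0,\dots,u^L$ continue along $\Gamma+h$ on discs of radius $1/T_L\le r_0$, and no $1+e^{u^k_j}$ with $k<L$ vanishes there. Here

$$T_0=C_0R,\qquad T_{l+1}=e^{C_0\ell T_l}.$$

We claim that such a continuation along a shifted word of order $k$ returns $u^0,\dots,u^k$ to their initial germs. This is clear for $k=0$.

For $\Gamma_1\Gamma_2\Gamma_1^{-1}\Gamma_2^{-1}$, induction shows that $u^0,\dots,u^{k-1}$ return after $\Gamma_1$, and again after $\Gamma_2$. Along the inverse paths they retrace the same values. So the four increments of each $\ln(1+e^{u_j^{k-1}})$ cancel, and $u^k$ returns. In particular, $\hat g$ returns after $\Gamma+h$.

3) *Comparison.* Suppose the error is at most $\varepsilon\le c_1$. Then $|\hat g-g|\ge c_1$ at the end of $\Gamma+h$. By step 1 and Lemma 5, $|\hat g-g|\le M:=C\ell T_L^2$ on all the discs. Lemma 4 gives

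$$\ln(M/\varepsilon)\le2e^{1+5\ell T_L}\ln(M/c_1)\le T_{L+1},$$

provided $C_0$ is large. By (4), $T_{L+1}\le\exp_{L+1}(C4^LR)$, which proves the bound.

For fixed $R$ it follows that $\log^*(1/\varepsilon)\le L+\log^*L+O(1)$. QED.

## 4. A simple application: regressing Kepler's equation

Take $f(u)=(u+\sin u)/2$ and the neuron $g=x+wf(g)$ with $0<w<1/\theta_W$. This is Kepler's equation with eccentricity $w/(2-w)$. Observe $g$ without noise at $N\ge2$ evenly spaced points from $-1$ to $1$. As in Valdes (2024), the loss is half the sum of squared errors plus the penalty (2).

When loops are allowed, the true parameters keep the loss bounded in $N$. Let $\mathcal L(L,N)$ be the infimum of the loss over FNNs of depth $L$, with any number of neurons, any $b$ and any unit vector $\beta$.

**Corollary 2:**
For all $L\ge2$ and $N\ge2$,

$$c\,(1+\ln_LN)^2\le1+\mathcal L(L,N)\le C\,(1+\ln_LN)^2.$$

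Demonstration:

1) Apply Theorem 1 with $R=\max(R_0,\,c^{-1}\ln_LN)$. Every error is at most $1/N$ and the penalty is at most $1+\theta_VR^2/2$. This gives the upper bound.

2) Suppose an FNN has loss at most $B$, where $B\ge1$. It has norm $R=\max(1,\sqrt{2B/\theta_V})$. Since $\|W\|_F\le1/\theta_W$, the difference $\hat g-g$ is $CR$-Lipschitz.

Every $x\in[-1,1]$ has $\lceil N^{2/3}\rceil$ observations within distance $CN^{-1/3}$. At one of them the error is at most $\sqrt{2B}\,N^{-1/3}$. So the uniform error is at most $CRN^{-1/3}$.

Theorem 2 and (4) now give $N\le\exp_L(CR)$. Hence $(\ln_LN)^2\le CB$. QED.

Thus the optimal loss grows as $(\ln\ln N)^2$ with two layers and as $(\ln\ln\ln N)^2$ with three. It stays bounded precisely when $L\ge\log^*N-O(1)$.

## 5. Conclusions

Under a Frobenius penalty, the loops of a typical sinusoidal RNN cannot be replaced by any fixed number of layers, however wide. They can be replaced by $\log^*(1/\varepsilon)+O(1)$ layers, because each layer is worth exactly one exponential.

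These results concern the best parameters and not the behaviour of a training algorithm. The constants depend on the RNN, including its number of neurons, and the FNNs we construct are very wide.

For softplus we have proved only the lower bound. Whether the quintic neuron is a limit of softplus FNNs of bounded norm and growing depth remains open.

## Appendix A. Lemmas

### A.1 Lemma 1

Let $\kappa=7n+7$. There is $m_*$, depending only on $n$, with the following property. Let

$$0<\tau\le1,\qquad0<\lambda\le\frac\tau{2\kappa},\qquad m\ge\max(m_*,\lambda^{-3}),\qquad m_+=\lfloor e^{\lambda m}\rfloor,$$

with $m$ an integer. Let $Y$ be a function of one angle such that

$$\|z^{-m}Y-1\|_{\tau+\kappa\lambda}\le1/m.$$

Assume that each $Y(\varphi_s)$ has price $e^{(\tau-\kappa\lambda)m}$ in layer $l$, and that each $e^{i\varphi_s}$ has price $\sqrt2$ in layer $l$.

Then there are functions $Z_k$ of one angle, with $Z_0=1$, and new neurons in layer $l+1$, such that:

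a) The incoming weights of the new neurons have total Frobenius norm at most $e^{-\lambda m}$.

b) For $m^3<|K|\le m_+^3$, the product $Z_K=\prod_sZ_{K_s}(\varphi_s)$ satisfies $\|z^{-K}Z_K-1\|_{\tau+\lambda}\le1/m_+$.

c) For the same $K$, the function $Z_K$ has price $e^{(\tau-\lambda)|K|}$ in layer $l+1$.

Moreover, the hypotheses hold again in layer $l+1$ with $(m_+,\lambda/\kappa,Z_{m_+})$ in place of $(m,\lambda,Y)$.

Demonstration:

We have $\lambda m\ge m^{2/3}$ and $\lambda^2m\ge m^{1/3}$. So every inequality below that needs $m$ large holds beyond a threshold depending only on $n$. Write $\|\cdot\|=\|\cdot\|_{\tau+\lambda}$ and $Y=z^m(1+\eta)$. Put

$$t=e^{-(\tau-5\lambda)m},\quad J=2\lceil e^{7\lambda m}\rceil,\quad\omega=e^{2\pi i/J},\quad Q=\tfrac12e^{3\lambda m},\quad p=\frac{2Q}t=e^{(\tau-2\lambda)m}.$$

1) *The neurons.* Let $\mathcal E$ consist of the constant 1 and the functions

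$$\exp\big(it\operatorname{Re}(\omega^{-a_1}Y+\omega^{-a_2}z)\big),\qquad0\le a_1,a_2<J.$$

Each product $E_1(\varphi_1)\cdots E_n(\varphi_n)$ with $E_s\in\mathcal E$ equals $e^{i\operatorname{Re}h}$, where $h$ has price

$$2nt\,e^{(\tau-\kappa\lambda)m}=2n\,e^{-(7n+2)\lambda m}.$$

Add two neurons for each product. Their incoming weights have total norm at most

$$\sqrt{2(J^2+1)^n}\cdot2n\,e^{-(7n+2)\lambda m}\le e^{-\lambda m}.$$

This proves a). Below, the *mass* of a linear combination is the sum of the moduli of its coefficients.

2) *Powers.* For $y\in\{Y,z\}$ and an integer $0\le q\le Q$, define

$$B_q(y)=q!\Big(\frac2{it}\Big)^q\frac1J\sum_{a=0}^{J-1}\omega^{aq}\,e^{it\operatorname{Re}(\omega^{-a}y)}.$$

Its mass is $q!(2/t)^q\le p^q$. Expanding the exponentials gives

$$B_q(y)=q!\sum_{\substack{\mu,\nu\ge0\\ \mu-\nu\equiv q\ (\mathrm{mod}\ J)}}\frac{(it/2)^{\mu+\nu-q}}{\mu!\,\nu!}\,y^\mu\bar y^\nu.$$

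The terms with $\mu-\nu=q$ add up to $y^qc_q(y)$, where

$$c_q(y)=\sum_{\nu\ge0}\frac{q!}{(q+\nu)!\,\nu!}\Big(-\frac{t^2y\bar y}4\Big)^\nu.$$

Since $Y\bar Y=(1+\eta)(1+\bar\eta)$ and $z\bar z=1$, we have $\|y\bar y\|\le4$. Hence $\|c_q(y)-1\|\le2t^2$.

The other terms have $\mu+\nu\ge J-q\ge3J/4$. Also $\|y^{\pm1}\|\le2e^{(\tau+\lambda)m}$, so $t\|y\|\le J/20$. After division by $y^q$, these terms have total norm at most

$$\big(p\|y^{-1}\|\big)^q\sum_{j\ge3J/4}\frac{(J/20)^j}{j!}\le e^{2mQ}e^{-J}\le e^{-J/2}.$$

Therefore

$$B_q(Y)=Y^q(1+\rho),\qquad\|\rho\|\le2t^2+e^{-J/2}\le e^{-2\lambda m}.\tag{A1}$$

For $y=z$ we can do better, because $c_q(z)$ is a constant that is at least $1/2$. Put $\tilde z_q=B_q(z)/c_q(z)$ and $\tilde z_{-q}=\overline{\tilde z_q}$. Since $J$ is even, conjugation permutes our exponentials. Thus for $|j|\le Q$ the function $\tilde z_j$ has mass at most $2p^{|j|}$, and

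$$\tilde z_j=z^j(1+\rho_j),\qquad\|\rho_j\|\le2e^{-J/2}.\tag{A2}$$

3) *Correcting the error in $Y$.* For $0<k\le m_+^3$ write $k=qm+r$ with $0\le r<m$. Then $q\le2Q/m$, and

$$\|(1+\eta)^{\pm q}\|_{\tau+2\lambda}\le e^{2q/m}.$$

Let $D=4q/(\lambda m)+2m$, so that $D+m\le Q$. Let $H=\sum_{|j|\le D}h_jz^j$ be the truncated Fourier series of $(1+\eta)^{-q}$. The discarded part has norm at most $e^{2q/m-\lambda D}$. Hence

$$\|(1+\eta)^qH-1\|\le e^{4q/m-\lambda D}=e^{-2\lambda m}.\tag{A3}$$

Define

$$Z_k=B_q(Y)\sum_{|j|\le D}h_j\tilde z_{j+r},\qquad Z_{-k}=\overline{Z_k}.$$

Then

$$z^{-k}Z_k=(1+\rho)\Big[(1+\eta)^qH+(1+\eta)^q\sum_{|j|\le D}h_jz^j\rho_{j+r}\Big].$$

By (A2), the second term in the bracket has norm at most $2e^{4q/m-J/2}\le e^{-2\lambda m}$. With (A1) and (A3), this gives $\|z^{-k}Z_k-1\|\le4e^{-2\lambda m}$. Part b) follows from

$$(1+4e^{-2\lambda m})^n-1\le e^{-\lambda m}\le1/m_+.$$

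4) *Prices.* The function $Z_k$ is a combination of elements of $\mathcal E$ with mass at most $2e^{2q/m}p^{q+D+m}$. Since $qm\le k$ and $\ln p\le m$, the logarithm of this mass is at most

$$(\tau-2\lambda)k+\frac{6k}{\lambda m}+4m^2\le\big(\tau-\tfrac32\lambda\big)k+4m^2.$$

Masses multiply over the $n$ angles, and each product in step 1 has price $\sqrt2$. So $Z_K$ has price

$$\sqrt2\exp\big((\tau-\tfrac32\lambda)|K|+4nm^2\big).$$

When $|K|>m^3$ we have $\lambda|K|/2\ge m^{8/3}/2\ge4nm^2+1$. This proves c).

Finally, $m_+>m^3$ and $m_+\ge\kappa^3m\ge(\lambda/\kappa)^{-3}$. The last assertion follows from b) and c), with $K$ equal to $m_+$ times a coordinate vector. QED.

### A.2 Lemma 2

Let $A$ be a real matrix whose principal minors are all nonzero, and let $r\ge2$. Consider a continuous path of complex solutions $(\varphi,u)$ of $u=\varphi+A\sin u$ that starts at a real solution and satisfies $\|\varphi\|\le r$. Along the path,

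$$\|u\|\le Cr,\qquad\|\operatorname{Im}u\|\le C\ln r,$$

where $C$ depends only on $A$.

Demonstration:

Put $a=\operatorname{Re}u$ and $y=\operatorname{Re}\sin u$. Then

$$a=\operatorname{Re}\varphi+Ay,\qquad y_j=\sin a_j\,\cosh(\operatorname{Im}u_j).$$

So on a time interval where $y_j$ does not vanish, $a_j$ varies by at most $\pi$.

We claim that there are constants $D_n,\dots,D_0$ with the following property. On any time interval where a fixed set $S$ of $k$ coordinates of $y$ does not vanish, every coordinate of $y$ varies by at most $D_kr$. For $k=n$ this follows from the invertibility of $A$. For $k<n$ we argue by downward induction, in two cases.

a) Suppose $|y_j|>D_{k+1}r$ at some time, for some $j\notin S$. On the maximal subinterval around that time where $y_j\ne0$, the claim for $k+1$ keeps $|y_j|$ bounded away from zero. By continuity this subinterval is the whole interval, and the claim for $k+1$ applies.

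b) Otherwise $|y_j|\le D_{k+1}r$ throughout, for all $j\notin S$. Between any two times,

$$A_{SS}\,\Delta y_S=\Delta a_S-\Delta\operatorname{Re}\varphi_S-A_{SS^c}\,\Delta y_{S^c}=O(r),$$

and $A_{SS}$ is invertible.

This proves the claim. Initially $|y_j|\le1$, so the case $k=0$ gives $\|y\|\le Cr$ and $\|a\|\le Cr$.

Finally let $\sigma=\max_j|\operatorname{Im}u_j|$. Since $\sinh|\operatorname{Im}u_j|\le|\sin u_j|$ and $\sin u=A^{-1}(u-\varphi)$, we have $\sinh\sigma\le C(r+\sigma)$. Hence $\sigma\le C\ln r$. QED.

### A.3 Lemma 3

Let the RNN be nondegenerate, and suppose that $\zeta\mapsto g(\zeta v)$ is not constant. Then this function continues analytically along two paths from $0$ to a common endpoint, where it takes two different values.

Demonstration:

Consider the analytic set of solutions $(\zeta,u)$ of (5) with $x=\zeta v$ and $|\zeta|<r$, where $r\geq2$. Near the real solution at $\zeta=0$ it is the graph of a holomorphic function. Let $\mathcal C_r$ be the irreducible component that contains this graph. It is a closed, path-connected curve in $\{|\zeta|<r\}\times\mathbb C^n$.

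By Lemma 2, $\mathcal C_r$ is bounded, so its projection to the disc is proper. An irreducible analytic curve with a proper projection to a disc is a finite branched covering, and it remains connected when the fibres over the branch values are removed (Chirka, 1989, Chapter 1).

If $\beta'u$ takes two values on an unbranched fibre, join the two points to the initial graph and project. This gives the required paths.

Otherwise $\beta'u$ descends to the disc, by Riemann's removable singularity theorem. Then $g$ extends to $|\zeta|<r$, and $|\operatorname{Im}g|\le C\ln r$ by Lemma 2. The gradient estimate for harmonic functions gives $|\dot g|\le C(\ln r)/r$ on the unit disc. This cannot hold for every $r$, because $g$ is not constant. QED.

### A.4 Lemma 4

Let a function $F$ continue analytically along a path $\Gamma$ of length at most $\ell$. Assume that its branch at each $\Gamma(t)$ is holomorphic and bounded by $M$ on the disc of radius $r$ around that point. Define

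$$\psi(t)=\ln\Big(M\Big/\max_{|\zeta-\Gamma(t)|\le r/16}|F(\zeta)|\Big).$$

a) For any two times, $\psi(t_1)\le e^{1+5\ell/r}\,\psi(t_2)$.

b) If $\Gamma(0)$ is real and $|F|\le\varepsilon\le M$ on the real diameter of the first disc, then $\psi(0)\ge\frac12\ln(M/\varepsilon)$.

Demonstration:

Suppose the arc between $t_1$ and $t_2$ has length at most $r/16$. The disc of radius $r/16$ around $\Gamma(t_2)$ then lies within distance $r/8$ of $\Gamma(t_1)$. Hadamard's three circles theorem, with radii $r/16$, $r/8$ and $r$, gives $\psi(t_2)\ge\frac34\psi(t_1)$. Chaining at most $1+16\ell/r$ such steps proves a).

Part b) is the two-constants theorem in each half-disc. The diameter has harmonic measure at least $1/2$ at every point within $r/16$ of the centre. QED.

### A.5 Lemma 5

Consider a softplus FNN with one input and norm $R\ge1$. Let $\Gamma$ be a closed polygon at $0$, contained in a fixed disc, whose edges have slopes $\pm1$. Let $\ell\ge1$ bound its length and its number of edges. Put

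$$T_0=C_0R,\qquad T_{l+1}=e^{C_0\ell T_l},$$

where $C_0$ is any sufficiently large constant, depending only on the fixed disc.

Then for every $l$ there is a real $h_l$, with $|h_l|\le1/T_0$, such that $u^0,\dots,u^l$ continue along $\Gamma+h_l$ on discs of radius $1/T_l$. On these discs,

$$\|u^l-u^l(0)\|\le T_l,\qquad1+e^{u_j^k}\ne0\quad\text{for all }j\text{ and all }k<l.$$

Here $u^l(0)$ is the real value at $x=0$.

Demonstration:

We use Landau's lemma (Titchmarsh, 1986, §3.9, Lemma $\alpha$). Let $F$ be holomorphic on $|x-x_0|\le\varrho$, with $F(x_0)\ne0$, $|F|\le e^\Lambda|F(x_0)|$ and $\Lambda>1$. Then

$$\Big|\frac{\dot F(x)}{F(x)}-\sum_\xi\frac1{x-\xi}\Big|\le\frac{C\Lambda}\varrho\qquad\text{for }|x-x_0|\le\varrho/4,$$

where $\xi$ runs over the zeros in $|x-x_0|\le\varrho/2$. By Jensen's formula there are at most $2\Lambda$ of them.

For $l=0$ take $h_0=0$. Assume the statement for $l$, and write $T=T_l$, $r=1/T$ and $u=u^l$. Mark at most $C\ell T$ points along $\Gamma+h_l$, separated by arcs of length at most $r/16$.

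1) *Few neurons are active.* Call neuron $j$ active at a marked point $a$ if $|u_j-u_j(0)|>1$ somewhere within $r/2$ of $a$. By the mean value inequality, the average of $|u_j-u_j(0)|^2$ over the disc of radius $r$ then exceeds $1/4$. So at most $4T^2$ neurons are active at $a$.

An inactive neuron has $|\operatorname{Im}u_j|\le1$ within $r/2$ of $a$. There $\operatorname{Re}e^{u_j}>0$, so $1+e^{u_j}\ne0$ and $|\dot f(u_j)|\le1$. Cauchy's estimate gives $\|\dot u\|\le2T^2$ on the same disc.

2) *Active neurons have few singularities.* Put

$$F_j=\frac{1+e^{u_j}}{1+e^{u_j(0)}}.$$

Then $|F_j|\le e^T$ on all the discs, and $F_j\ge e^{-T}$ at the real starting point. Let $\Lambda=2Te^{1+5\ell T}$. By Lemma 4, within $r/16$ of each marked point $a$ there is an $x_0$ with $|F_j(x_0)|\ge e^{T-\Lambda}$.

Apply Landau's lemma at $x_0$ with $\varrho=3r/4$. Its estimate holds within $r/8$ of $a$. List the zeros $\xi$ that occur, over all marked points and their active neurons. Their number is at most $N_0:=e^{C\ell T}$.

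3) *Shifting the path.* Let $r_+=r/(100\ell N_0)$. Since the edges have slopes $\pm1$, the real shifts that bring a given edge within $2r_+$ of a given zero lie in an interval of length $6r_+$. These intervals have total length less than $r/16$.

We can therefore choose $h_{l+1}$ within $r/32$ of $h_l$ so that $\Gamma+h_{l+1}$ stays at distance at least $2r_+$ from every listed zero. The successive shifts add up to less than $1/T_0$.

Each disc of radius $r_+$ along the new path lies within $r/8$ of the corresponding marked point. So the earlier iterates keep their properties, no $1+e^{u_j}$ vanishes, and $f(u)$ continues along the new path. For active neurons the derivative of $f(u_j)$ is $\dot F_j/F_j$. By steps 1 and 2,

$$\Big\|\frac d{dx}f(u)\Big\|\le2T^2+2T\Big(\frac{2\Lambda}{r_+}+\frac{C\Lambda}r\Big)\le e^{C\ell T}.$$

At the real starting point, $\|f(u)-f(u(0))\|\le T$. Integrating along the path, and using (3) and $R\le T$, gives

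$$\|u^{l+1}-u^{l+1}(0)\|\le e^{C\ell T}.$$

These constants $C$ do not depend on $C_0$. For large $C_0$, both this bound and $1/r_+$ are at most $T_{l+1}$. QED.
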